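# Stochastic collocation for Neural Field Equations on unbounded time intervals, across folds and separatrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic collocation for nonlinear neural fields on the time interval $[0,\infty)$, when the bounded range of the $m$ random parameters contains bifurcations. We take analytic, time-independent data. We assume that every realisation tends to an equilibrium, and that this equilibrium is a sink except at transversal folds and separatrices. This assumption is shown to be generic for symmetric kernels, increasing firing rates and $m=1$. If a fold is present, the time-uniform root-mean-square error of Gauss–Legendre collocation of degree $q$ is of exact order $q^{-1/2}$. Moreover, no expansion in $d$ time-independent basis functions improves on $d^{-3/2}$, a rate that is attained when $m=1$. We overcome this barrier by grading the nodes towards the transitions and rescaling time in each sample by its own switching time. With $d$ forward solves, the collocation error is then $O(\exp(-cd^{1/(m+1)}))$, uniformly for all times. The upper bounds include the error of a general spatial projection.

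## 1. Introduction

Neural fields describe the activity of the cortex at large scales [2, 26]. Many of their uses rely on multistability: a stimulus either ignites a persistent pattern or fails to do so, and the outcome may be decided after a long transient. When the data are uncertain, one therefore needs statistics over long times, for parameter ranges that contain several outcomes.

We consider the nonlinear neural field

$$
\partial_t u(x,t,y)=-u(x,t,y)+g(x,y)+\int_D w(x,x',y)\,f(u(x',t,y),y)\,dx',\qquad u(x,0,y)=v(x,y), \tag{1.1}
$$

where $y\in\Gamma\subset\mathbb R^m$ is random. Avitabile, Cavallini, Dubinkina and Lord proved well-posedness of such problems [4]. In [5] they combined a spatial projection $u_n$ [3] with stochastic collocation [6], which gives the approximation

$$
\sum_{k=1}^d u_n(x,t,y_k)\,l_k(y). \tag{1.2}
$$

They established exponential convergence for linear fields on bounded time intervals. For nonlinear fields they argued that $\Gamma$ typically contains bifurcations, and that fast convergence over long times should be expected only in their absence [5, Section 6]. This raises two questions. What is the convergence rate when bifurcations are present? And is the loss caused by the problem or by the scheme?

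We answer both for fields that settle to equilibria and whose transitions have codimension one (Hypotheses 3.1 and 3.3). A transition is either a *separatrix*, where the solution tends to a saddle, or a *fold*, where the equilibrium reached by the solution disappears. The following errors are uniform in $t\in[0,\infty)$, and we omit the spatial error for the moment.

1. Gauss–Legendre collocation of degree $q$ converges at rate $q^{-1/2}$. If the interior of $\Gamma$ contains a fold, no polynomial approximation has a better rate (Theorem 5.5).
2. One transversal interior fold forces an error of at least $cd^{-3/2}$ on every approximation of the form (1.2), whatever the nodes and basis. For $m=1$ this rate is attained (Theorem 5.6).
3. A non-intrusive scheme that evaluates different samples at different times has error $O(\exp(-cd^{1/(m+1)}))$, across folds and separatrices (Theorem 5.7).
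4. For symmetric kernels, increasing firing rates and $m=1$, the hypothesis on the dynamics holds for generic data (Theorem 6.1).

At a fold, the expectation in [5] is thus correct for the whole class (1.2), but the obstruction lies in the form of the approximation. At distance $s$ beyond a fold, the solution lingers for a time $T\asymp s^{-1/2}$ and then switches. For $t$ close to $T$, its analyticity radius in $y$ is of order $s^{3/2}$. We show that along the complex time ray through $T$ the solution is instead bounded on a whole sector of complex values of $s$.

Several lines of earlier work are relevant. Parametric analyticity of nonlinear Cauchy problems on bounded time intervals is treated in [10]. Long-time spectral estimates are known for problems that relax to a single equilibrium, see for instance [16], while the deterioration of polynomial chaos in other regimes is documented in [25]. Work on bifurcation problems with random parameters, such as [7, 14, 24], approximates invariant sets, bifurcation points or steady branches, rather than the solution of the Cauchy problem.

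The ingredients of our scheme are known. Multi-element collocation appears in [9], and geometric meshes come from the $hp$ method [11]. Sample-dependent time scales were proposed, and tested numerically, in [1, 15, 17]. Slow passage near folds of neural fields is studied in [13]. To our knowledge, the time-uniform estimates and the barrier $d^{-3/2}$ are new. In the proofs, the complex time is modelled on perturbed Fatou coordinates [21], and the lower bound adapts an argument for transported fronts [18]. The genericity result is an analogue, within the class (1.1), of results for gradient systems [8, 19].

Sections 2 and 3 contain notation and hypotheses. The scheme is defined in Section 4 and the errors are analysed in Section 5. Section 6 treats genericity, and Section 7 discusses limitations.

## 2. Notation

The cortex $D$ is the closure of a bounded open subset of a Euclidean space. We set $\mathbb X=C(D)$, $J=[0,\infty)$ and $\Gamma=[-1,1]^m$. The density $\rho$ of $y$ is bounded above and below by positive constants. The positive constants $c,C$ may depend on the data and on $m$, but not on $t,n,q,d$. We write $a\asymp b$ for $cb\le a\le Cb$.

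Errors are measured in a weak and a strong norm,

$$
\|F\|_{\rm w}=\sup_{(x,t)\in D\times J}\|F(x,t,\cdot)\|_{L^2_\rho(\Gamma)}\ \le\ \|F\|_{\rm s}=\Big(\int_\Gamma\ \sup_{(x,t)\in D\times J}|F(x,t,y)|^2\rho(y)\,dy\Big)^{1/2}.
$$

The strong norm is the one in [5], with an infinite final time. Both control the errors in the mean and variance of $u$, uniformly on $D\times J$.

Let $H$ be the space of bounded holomorphic functions on a fixed strip around $\mathbb R$, and let $W$ be the integral operator with kernel $w$. We collect the data in

$$
\theta=(W,f,g,v)\in\Theta=BL(\mathbb X)\times H\times\mathbb X\times\mathbb X,
$$

where all spaces are complexified. A datum is *real* if $g,v$ are real and $W,f$ preserve real values. We denote by $u(t,\theta)$ the solution to

$$
u'=N(u,\theta):=-u+Wf(u)+g,\qquad u(0)=v. \tag{2.1}
$$

The map $N$ is holomorphic where $u$ takes values in the strip. For real $\theta$ the solution is global, and $\|u(t)\|\le\max(\|v\|,\|W\|\|f\|+\|g\|)$.

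We use standard results on invariant manifolds and exponential dichotomies [12], and the following fact, obtained by tensorising [23, Theorem 8.2].

**(I)** If a function is holomorphic and bounded by $M$ on a fixed complex neighbourhood of $[-1,1]^m$, its tensor Chebyshev interpolant of degree $q$ has uniform error at most $CMe^{-cq}$.

## 3. Hypotheses for nonlinear neural fields with random data

The random data define a map $y\mapsto\theta(y)$. Given real projectors $P_n$ on $\mathbb X$, let $\theta_n=(P_nW,f,P_ng,P_nv)$ and $\theta_\infty=\theta$. Then $u(t,y)=u(t,\theta(y))$ solves (1.1), and $u_n(t,y)=u(t,\theta_n(y))$ is the semidiscrete solution of [5].

**Hypothesis 3.1 (Analytic data).** The map $\theta$ is bounded and holomorphic on a complex neighbourhood $\Sigma$ of $\Gamma$, and real for real $y$. Further,

$$
\varepsilon_n:=\sup_{y\in\Sigma}\|\theta_n(y)-\theta(y)\|\to0\qquad\text{as }n\to\infty .
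$$

As in [5], the norms $\|P_n\|$ may be unbounded. We now describe the admissible dynamics. An equilibrium $p$ is a *sink* if the spectrum of $A=\partial_uN(p,\theta)$ lies in the open left half-plane. An *outgoing orbit* of $p$ is a nonconstant real solution $\gamma$ with $\gamma(t)\to p$ as $t\to-\infty$.

**Definition 3.2 (Regular data and transitions).** Let $\theta_*$ be real, and let $u(t,\theta_*)\to p$ as $t\to\infty$. We call $\theta_*$ *regular* if $p$ is a sink.

Suppose instead that $A$ has an algebraically simple eigenvalue $\lambda_*\ge0$, that the rest of its spectrum lies in the open left half-plane, and that every outgoing orbit of $p$ tends to a sink. Let $\mathbf e,\ell$ be right and left eigenvectors for $\lambda_*$, with $\ell\mathbf e=1$. We call $\theta_*$

1. a *separatrix* if $\lambda_*>0$;
2. a *fold* if $\lambda_*=0$, $\ell\,\partial_u^2N(p,\theta_*)[\mathbf e,\mathbf e]\ne0$, and $u(t,\theta_*)-p$ does not decay exponentially.

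The same names apply to a point $y_*$ with $\theta(y_*)=\theta_*$. A fold is *transversal* if $\nabla_y\,\ell N(p,\theta(y))\neq0$ at $y_*$. At a separatrix, fix a large $t_0$ and let $\mu(\theta)$ be the displacement along $\mathbf e$ of $u(t_0,\theta)$ from the local stable manifold of the continuation of $p$. The separatrix is *transversal* if $\nabla_y\,\mu(\theta(y))\ne0$ at $y_*$.

Up to time shifts, there are two outgoing orbits at a separatrix and one at a fold.

**Hypothesis 3.3 (Transitions of codimension one).** Every $y\in\Gamma$ is regular, a transversal separatrix, or a transversal fold.

**Example 3.4 (Ignition of an excitatory field).** Let $w>0$ be continuous with $\int_Dw(x,x')\,dx'=1$. Take $g\equiv y_1$, $v\equiv-2$ and $f(u)=1/(1+e^{-ku})$, where the gain $k>4$ depends analytically on the other parameters.

The solution is homogeneous, and increases to the least root of $u-f(u)=y_1$. The left-hand side has a local maximum at some $p<0$, with value $\sigma\in(-1/2,0)$. If $y_1\ne\sigma$, then $f'<1$ at the least root, which is a sink because $\|W\|=1$.

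If $y_1=\sigma$, the solution tends to $p$ like $1/t$, and $A=W-\mathrm{id}$. By Jentzsch's theorem, $1$ is a simple and strictly dominant eigenvalue of $W$, with $\mathbf e\equiv1$. We have $\ell\,\partial_u^2N[\mathbf e,\mathbf e]=f''(p)>0$ and $\ell\,\partial_{y_1}N=1$. The outgoing orbit tends to the upper root, which is a sink. Hence Hypothesis 3.3 holds, with interior folds. By Remark 5.3, this survives small heterogeneous perturbations of the data.

## 4. Spatial-projection, rescaled-collocation scheme

The scheme is built in three steps. Theorem 5.2 and Lemma 5.4 show that it is well defined for large $n$.

### 4.1. Step 1: patches and elements

Around a regular point we take a small cube, which is both a patch and an element. Near a transition we permute and reflect coordinates so that the transitions of $u_n$ form a graph $y_1=\sigma_n(\hat y)$, where $\hat y=(y_2,\dots,y_m)$. We set $s=y_1-\sigma_n(\hat y)$ and use the patch $\{|s|\le\bar s,\ \hat y\in\hat\Gamma\}$, with $\bar s$ and the cube $\hat\Gamma$ small. Its elements are

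$$
\{2^{-j-1}\bar s\le\pm s\le2^{-j}\bar s,\ \hat y\in\hat\Gamma\},\qquad 0\le j<q .
$$

By compactness, finitely many patches cover $\Gamma$, with number and sizes independent of $n$ and $q$. They may overlap and extend slightly beyond $\Gamma$. Each $y\in\Gamma$ is assigned to the first patch that contains it.

### 4.2. Step 2: switching times

On both sides of a separatrix, and on one side of a fold, the solution eventually follows an outgoing orbit $\gamma$. We call these sides *escaping*. At a fold we orient $s$ so that the escaping side is $s>0$.

For each $\gamma$ choose a point $x_0\in D$ and a level $u_0\ne\gamma(x_0,+\infty)$ that is a regular value attained by $\gamma(x_0,\cdot)$. Such a pair exists by Sard's theorem. We shift time in $\gamma$ so that its last crossing of this level occurs at $t=0$.

On an escaping side, the *switching time* $T(y)$ is the last time at which $u_n(x_0,t,y)=u_0$. On all other elements we set $T\equiv1$.

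### 4.3. Step 3: collocation in rescaled time

On each element let $y_k$ be the tensor Chebyshev nodes of degree $q$, and $l_k$ their Lagrange polynomials. On transition patches these are taken in the coordinates $(s,\hat y)$. One forward solve gives both $u_n(\cdot,y_k)$ and $T(y_k)$. We define

$$
T_q(y)=\max\Big(1,\sum_kT(y_k)\,l_k(y)\Big),\qquad u_{n,q}(t,y)=\sum_ku_n\Big(\frac{T(y_k)}{T_q(y)}\,t,\ y_k\Big)\,l_k(y). \tag{4.1}
$$

In the remaining strips $|s|<2^{-q}\bar s$ we set $u_{n,q}=0$. The number of forward solves is $d\le Cq^{m+1}$. Moments of $u_{n,q}$ are integrals of the explicit function (4.1), and require no further solves.

## 5. Error analysis on $J=[0,\infty)$

We first study $u$ as a function of the whole datum $\theta\in\Theta$. This treats random parameters and spatial projection at once.

### 5.1. Analyticity in complex time

For $r>0$ and $T\in\mathbb C$ define

$$
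\mathcal S_r=\bigcup_{\tau\ge0}\{t:|t-\tau|<r(1+\tau)\},\qquad 
\mathcal D_r(T)=\bigcup_{\tau\ge0}\big\{t:|t-\tau T|<r\big(1+|T|\min(\tau,|\tau-1|)\big)\big\}.
$$

The set $\mathcal S_r$ is convex. The set $\mathcal D_r(T)$ surrounds the ray through $T$, and is narrow only near $0$ and $T$.

**Lemma 5.1 (Analyticity near regular data).** *If $\theta_*$ is regular, there are $r>0$ and a neighbourhood $V\subset\Theta$ of $\theta_*$ such that $u$ is holomorphic and bounded on $\mathcal S_r\times V$. Further, $\|u'(t,\theta)\|\le Ce^{-ct}$ on $J\times V$.*

*Proof.* The sink has a holomorphic continuation $p(\theta)$. Since the spectrum of $A$ is compact, $\|e^{tA}\|\le Ce^{-c|t|}$ on a sector around $J$. The variation of constants formula for $u-p(\theta)$ is then a contraction on small, exponentially decaying holomorphic functions on this sector. This handles $t_0$ plus the sector, for a fixed large $t_0$. Holomorphic dependence on data handles a neighbourhood of $[0,t_0]$. The two sets cover $\mathcal S_r$ when $r$ is small. ∎

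**Theorem 5.2 (Analyticity near a transition).** *Let $\theta_*$ be a separatrix or a fold. There are $\alpha,r>0$, a neighbourhood $V\subset\Theta$ of $\theta_*$, and a holomorphic function $\mu$ on $V$, real on real data and vanishing at $\theta_*$, with the following properties. On each of the sets*

$$
V_\pm=\{\theta\in V:\ \mu(\theta)\ne0,\ |\arg(\pm\mu(\theta))|<\alpha\}
$$

*there is a holomorphic function $T$ such that:*

1. *$u$ is holomorphic and bounded on $\{(t,\theta):\theta\in V_\pm,\ t\in\mathcal D_r(T(\theta))\}$.*
2. *At a fold, $T\equiv1$ on $V_-$. In the other cases $T$ is the switching time for real $\theta$, and $u(T+t,\theta)\to\gamma(t)$ uniformly in $|t|<r$ as $\theta\to\theta_*$.*
3. *At a separatrix, $\mu$ is as in Definition 3.2, and $T=\lambda(\theta)^{-1}\log(\pm1/\mu)+O(1)$, where $\lambda$ is holomorphic on $V$ and $\lambda(\theta_*)=\lambda_*$.*
4. *At a fold, $d\mu(\theta_*)$ is a nonzero multiple of $\ell\,\partial_\theta N(p,\theta_*)$, and $T\sqrt\mu\to\pi$ as $\theta\to\theta_*$ in $V_+$. For real $\theta\in V_+$,*

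$$
\|u'(t,\theta)\|\le C\big(1+\min(t,|t-T|)\big)^{-2},\qquad t\in J. \tag{5.1}
$$

*Proof.* Let $Q=\mathrm{id}-\mathbf e\ell$, and let $A_s$ be the restriction of $A$ to $\ker\ell$. We shrink $V$ when needed.

*Step 1: normal form.* We construct a holomorphic map $(\xi,z,\theta)\mapsto u$, defined near $(0,0,\theta_*)$ in $\mathbb C\times\ker\ell\times\Theta$, which takes solutions of

$$
\xi'=b(\xi,\theta)\,h(\xi,z,\theta),\qquad z'=G(\xi,z,\theta) \tag{5.2}
$$

to solutions of $u'=N(u,\theta)$. At $(0,0,\theta_*)$ we shall have $h=1$, $G=0$ and $\partial_zG=A_s$.

At a separatrix, the local stable manifold of $p(\theta)$ is a holomorphic graph $p(\theta)+\chi(z,\theta)\mathbf e+z$. Set $u=p(\theta)+(\xi+\chi(z,\theta))\mathbf e+z$. By invariance, $\xi'$ is divisible by $\xi$. This gives (5.2) with

$$
b=\lambda(\theta)\xi,\qquad h(0,0,\theta)=1,\qquad G(0,0,\theta)=0. \tag{5.3}
$$

At a fold the centre manifold need not be analytic, so we use a Lyapunov–Schmidt reduction. Scale $\mathbf e$ so that $\ell\,\partial^2_uN[\mathbf e,\mathbf e]=2$. Solve $QN(p+\xi\mathbf e+\chi,\theta)=0$ for $\chi(\xi,\theta)\in\ker\ell$, and write $\bar u(\xi,\theta)=p+\xi\mathbf e+\chi$. At $\theta_*$ we have $\chi=O(\xi^2)$ and $\ell N(\bar u,\theta_*)=\xi^2+O(\xi^3)$. The Weierstrass preparation theorem and a $\theta$-dependent translation of $\xi$ give

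$$
\ell N(\bar u,\theta)=(\mu(\theta)+\xi^2)\,b_1(\xi,\theta),\qquad b_1(0,\theta_*)=1 .
$$

Differentiating at $\xi=0$ yields $d\mu(\theta_*)=\ell\,\partial_\theta N$. With $u=\bar u+\zeta$, $\zeta\in\ker\ell$, and $\bar A=\int_0^1\partial_uN(\bar u+\tau\zeta,\theta)\,d\tau$, the equation becomes

$$
\xi'=(\mu+\xi^2)b_1+\ell\bar A\zeta,\qquad \zeta'=Q\bar A\zeta-\xi'\,\partial_\xi\chi. \tag{5.4}
$$

Substituting $\zeta=(\mu+\xi^2)z$ gives (5.2) with

$$
b=\mu+\xi^2,\qquad h=b_1+\ell\bar Az,\qquad G=Q\bar Az-(\partial_\xi\chi+2\xi z)h .
$$

*Step 2: solving the normal form.* In the time $\omega$ defined by $d\omega=h\,dt$, system (5.2) reads

$$
\frac{d\xi}{d\omega}=b(\xi,\theta),\qquad\frac{dz}{d\omega}=A_sz+G_1(\xi,z,\theta),
$$

where $G_1$ and $\partial_zG_1$ vanish at $(0,0,\theta_*)$. Choose $\beta\in(0,\pi/8]$, $K\ge1$ and $\nu>0$ such that $\|e^{\omega A_s}\|\le Ke^{-\nu|\omega|}$ on $S=\{|\arg\omega|<\beta\}$. Choose $\eta>0$ so small that

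$$
|1/h-1|\le\sin(\beta/8),\qquad\|\partial_zG_1\|\le\frac{\nu}{4K}\qquad\text{for }|\xi|,\|z\|,\|\theta-\theta_*\|\le\eta,
$$

and that the corresponding values of $u$ exclude the points $\gamma(0)$. Then choose $\eta'\le\eta/(4K)$ such that $\|G_1(\xi,0,\theta)\|\le\nu\eta/(4K)$ for $|\xi|,\|\theta-\theta_*\|\le\eta'$.

Let $\Pi$ be either $S$ or a parallelogram $S\cap(\Omega-S)$ with $|\arg\Omega|<\beta/4$. Suppose that $\xi(\omega)$ solves the first equation with $|\xi|\le\eta'$ on $\overline\Pi$, and let $\|z_0\|\le\eta'$. With integrals along segments, the map

$$
z\mapsto e^{\omega A_s}z_0+\int_0^\omega e^{(\omega-\omega')A_s}G_1(\xi(\omega'),z(\omega'),\theta)\,d\omega'
$$

is a contraction on holomorphic functions bounded by $\eta$. Its fixed point depends holomorphically on all data, and Grönwall's inequality gives

$$
\|z(\omega)\|\le Ke^{-\nu|\omega|/2}\|z_0\|+K\int_0^\omega e^{-\nu|\omega-\omega'|/2}\|G_1(\xi(\omega'),0,\theta)\|\,|d\omega'|. \tag{5.5}
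$$

The elapsed time is $\phi(\omega)=\int_0^\omega d\omega'/h$. Since $\Pi$ is convex, all difference quotients of $\phi$ lie within $\sin(\beta/8)$ of $1$. Hence $\phi$ is bi-Lipschitz and turns chords by at most $\beta/8$.

Let $S'=\{|\arg t|<\beta/2\}$, and let $\Pi'$ be $S'$ or $S'\cap(\phi(\Omega)-S')$, respectively. This set is connected, meets $\phi(\Pi)$, and misses $\phi(\partial\Pi)$. Therefore $\Pi'\subset\phi(\Pi)$, and we obtain a bounded holomorphic solution for elapsed times in $\Pi'$.

*Step 3: entry and passage.* Let $\delta=\eta'/C_0$, where $C_0\ge1$ is the absolute constant appearing below.

At a separatrix, fix $t_0$ so large that $\xi(t_0)=0$ and $\|z(t_0)\|<\eta'$ for $\theta=\theta_*$. For nearby data $\xi(t_0)=\mu(\theta)$. On $V_\pm$ we set $\Omega=\lambda^{-1}\log(\pm\delta/\mu)$, so that

$$
\xi(\omega)=\pm\delta e^{-\lambda(\Omega-\omega)},\qquad|\xi(\omega)|\le\delta e^{-c|\Omega-\omega|}\quad\text{on }\overline\Pi. \tag{5.6}
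$$

At a fold, and for $\theta=\theta_*$, there are arbitrarily large $t_0$ with $\|\zeta(t_0)\|<\eta'\xi(t_0)^2$. Otherwise (5.4) would give $\zeta'=A_s\zeta+o(\|\zeta\|)$. Then $\zeta$ and $\xi^2\le\|\zeta\|/\eta'$ would decay exponentially, contrary to Definition 3.2.

Fix such a $t_0$ with $|\xi(t)|<\delta$ for all $t\ge t_0$. Then $\xi(t_0)<0$, since by Step 2 on a real interval a positive value would grow to $\delta$. For nearby data, $\xi_0=\xi(t_0)$ and $z_0=z(t_0)$ are holomorphic in $\theta$, and $\|z_0\|<\eta'$. The scalar equation has the solution

$$
\xi(\omega)=-\sqrt\mu\,\cot\big(\sqrt\mu\,(\omega+a)\big),\qquad a=\mu^{-1/2}\arctan(-\sqrt\mu/\xi_0),
$$

and $a$ tends to a real number larger than $1/\delta$ as $\theta\to\theta_*$.

On $V_-$ this reads $\xi=-k\coth(k(\omega+a))$ with $k=\sqrt{-\mu}$. Since $|\coth w|\le C(1+1/|w|)$ for $|\arg w|\le\pi/4$, we get $|\xi|\le C_0\delta$ on $\overline S$. Step 2 applies with $\Pi=S$, and statement 1 follows with $T\equiv1$ as in Lemma 5.1.

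On $V_+$ let $a'=\mu^{-1/2}\arctan(\sqrt\mu/\delta)$ and $\Omega=\pi\mu^{-1/2}-a-a'$, so that $\xi(\Omega)=\delta$. For $\omega\in\overline\Pi$, both $w=\sqrt\mu(\omega+a)$ and $\pi-w=\sqrt\mu(\Omega-\omega+a')$ have argument at most $\pi/4$ in modulus. For such $w$, both $|\cot w|$ and $|1/\sin w|$ are at most $C/\min(|w|,|\pi-w|)$. Hence

$$
|\xi|+|\mu+\xi^2|^{1/2}\le\frac{C_0}{\delta^{-1}+\min(|\omega|,|\Omega-\omega|)}\qquad\text{on }\overline\Pi. \tag{5.7}
$$

In all escaping cases $|\arg\Omega|<\beta/4$, provided $\alpha\le\beta/4$ and $V$ is small. Step 2 continues the solution to $t_0+\Pi'$, and up to the exit time $t_e=t_0+\phi(\Omega)$.

*Step 4: the exit time.* At a separatrix, (5.3) gives $|1/h-1|\le C(|\xi|+\|z\|)$ and $\|G_1(\xi,0,\theta)\|\le C|\xi|$. By (5.5) and (5.6), $\phi(\Omega)=\Omega+O(1)$.

At a fold, fix $\tau\in(0,1)$. By (5.5) and (5.7), $\xi(\tau\Omega)$ and $z(\tau\Omega)$ tend to $0$ as $\theta\to\theta_*$. Dominated convergence gives $\phi(\Omega)/\Omega\to1$, hence $t_e\sqrt\mu\to\pi$.

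*Step 5: the outgoing orbit.* On $-S$ take $\xi_*(\omega)=\pm\delta e^{\lambda\omega}$ at a separatrix. At a fold take $\mu=0$ and $\xi_*(\omega)=\delta/(1-\delta\omega)$. The estimates of Step 2 give a unique solution bounded by $\eta$ to

$$
z_*(\omega)=\int_0^\infty e^{\tau A_s}G_1\big(\xi_*(\omega-\tau),z_*(\omega-\tau),\theta\big)\,d\tau ,
$$

and the associated time map covers $-S'$. This defines an outgoing orbit for $t\le0$. It is bounded and holomorphic in $\theta$, where $\theta$ is restricted to $\mu=0$ at a fold. For $\theta=\theta_*$ its end point is $\gamma(-t_1)$, with $t_1>0$ by the choice of $\eta$.

Fix $L>0$ and let $\theta\to\theta_*$ in $V_\pm$. Then $\xi(\Omega+\omega)\to\xi_*(\omega)$ uniformly on $[-L,0]$, where $\xi_*,z_*$ now refer to $\theta_*$. Grönwall's inequality on this interval gives

$$
\|z(\Omega)-z_*(0)\|\le2K\eta e^{-\nu L/2}+o(1).
$$

Since $L$ is arbitrary, $u(t_e,\theta)\to\gamma(-t_1)$.

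The orbit $\gamma$ tends to a sink, so Lemma 5.1 applies with initial value $\gamma(-t_1)$. It continues $u$ to $t_e+\mathcal S_{r'}$ for some $r'>0$, and $u(t_e+t,\theta)\to\gamma(t-t_1)$ uniformly on $\mathcal S_{r'}$. The implicit function theorem gives a holomorphic solution $T=t_e+t_1+o(1)$ to $u(x_0,T,\theta)=u_0$. For real $\theta$ this is the last crossing, because $\gamma(x_0,t)$ stays away from $u_0$ on every interval $[\epsilon,\infty)$ with $\epsilon>0$. This proves statements 2 and 3, and the limit in statement 4.

During the passage at a fold, $\xi'$ and $\partial_zu$ both contain the factor $\mu+\xi^2$. Hence $\|u'\|\le C|\mu+\xi^2|$, and (5.7) gives (5.1) on $[t_0,t_e]$. On $[0,t_0]$ the derivative is bounded, and after $t_e$ it decays exponentially. This proves (5.1).

*Step 6: gluing.* We have continued $u$ to three convex sets: a fixed neighbourhood of $[0,t_0]$, the set $t_0+\Pi'$, and $t_e+\mathcal S_{r'}$. Consecutive continuations agree on their convex overlap by uniqueness, and the first and third sets are disjoint.

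For small $V$ we have $|\arg T|\le\alpha$ and $|\operatorname{Im}(T-t_e)|\le r$. Let $t\in\mathcal D_r(T)$ belong to the disc with index $\tau$. If $\tau\le1/2$, then

$$
\operatorname{Re}t>-2r,\qquad|\operatorname{Im}t|\le C(r+\alpha)(1+|t|),\qquad t_e-t\in S',
$$

so $t$ lies in the first or second set when $r,\alpha$ are small. If $\tau\ge1/2$, then

$$
|\operatorname{Im}(t-t_e)|\le C(r+\alpha)(1+|t-t_e|),\qquad t-t_0\in S',
$$

so $t$ lies in the second or third set. This proves statement 1. ∎

**Remark 5.3 (Robustness).** The construction also covers real data near $\theta_*$ with $\mu=0$, which are transitions of the same type. Real data with $\mu\ne0$ are regular. Indeed, on the non-escaping side of a fold $\xi\to-\sqrt{-\mu}$, which is the stable branch. Hence Hypothesis 3.3 is preserved by small analytic perturbations of the data.

### 5.2. Analyticity radii at fixed time

**Lemma 5.4 (Patches and radii).** *Assume Hypothesis 3.1, and let $y_*$ be a transversal transition. There is $n_0$ such that the following holds on a sufficiently small patch, uniformly in $n_0\le n\le\infty$.*

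1. *The functions $\sigma_n$ are holomorphic on a fixed complex neighbourhood of $\hat\Gamma$, and converge to $\sigma_\infty$. If $\hat y$ lies in this neighbourhood, $0<|s|<2\bar s$ and $|\arg(\pm s)|<\alpha/2$, then $\theta_n(y)\in V_\pm$. There $|T|\asymp\log(1/|s|)$ at a separatrix, and $|T|\asymp|s|^{-1/2}$ on the escaping side of a fold.*
2. *At real points on the escaping side of a fold, $-\partial_sT\asymp T^3$. For $|t-T|\le r/2$, the derivative $\partial_tu_n(x_0,t,y)$ has a fixed sign and modulus at least $c$.*
3. *For real $y$ and $t\in J$, define*

$$
R_t(y)=\begin{cases}c\min\big(s,\ s^{3/2}(1+|t-T(y)|)\big)&\text{on the escaping side of a fold,}\\ c|s|&\text{on the other sides.}\end{cases}
$$

*Then $u(t,\cdot)$ is holomorphic and bounded by $C$ in the ball of radius $R_t(y)$ about $\theta_n(y)$. For real $\theta$ in a bounded set, and all $\kappa>0$,*

$$
\|u(t,\theta)-u_n(t,y)\|\le C\min\Big(1,\frac{\|\theta-\theta_n(y)\|}{R_t(y)}\Big), \tag{5.8}
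$$

$$
\int\min\big(1,\kappa/R_t(y)\big)^2\,dy\le C\kappa . \tag{5.9}
$$

On regular patches, Lemma 5.1 gives statement 3 with $R_t\equiv c$.

*Proof.* By transversality we may assume $k_0=\partial_{y_1}\mu(\theta(y_*))>0$. The functions $\mu\circ\theta_n$ converge uniformly near $y_*$ in $\mathbb C^m$. The implicit function theorem gives $\sigma_n$, and $\mu(\theta_n(y))/s$ is as close to $k_0$ as we wish when the patch is small and $n$ is large. Statement 1 follows from Theorem 5.2.

Likewise, at a fold $T\sqrt s$ is uniformly close to $\pi/\sqrt{k_0}$ on the sector. Cauchy's estimate shows that $s\,\partial_s(T\sqrt s)$ is small for real $s$, so $-\partial_sT\asymp s^{-3/2}\asymp T^3$. The rest of statement 2 follows from Theorem 5.2(2) and $\partial_t\gamma(x_0,0)\ne0$.

For statement 3 let $\theta_0=\theta_n(y)$ and $T_0=T(\theta_0)$. The ball of radius $c|s|$ about $\theta_0$ lies in $V_\pm$. On it, $|T-T_0|\le C$ at a separatrix and $|T-T_0|\le Cs^{-1/2}$ on the escaping side of a fold. By the Schwarz lemma, respectively,

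$$
|T-T_0|\le C\|\theta-\theta_0\|\,|s|^{-1},\qquad|T-T_0|\le C\|\theta-\theta_0\|\,s^{-3/2}.
$$

On the ball of radius $R_t(y)$ we therefore have $|T-T_0|\le c'\min(T_0,1+|t-T_0|)$, where $c'$ is small if $c$ is. Put $\tau=t/T_0$. Considering $\tau\le1/2$, $1/2\le\tau\le2$ and $\tau\ge2$ in turn gives

$$
|t-\tau T|=\tau|T-T_0|<r\big(1+|T|\min(\tau,|\tau-1|)\big).
$$

Thus $t\in\mathcal D_r(T)$, and $u(t,\cdot)$ is holomorphic and bounded on the ball. The Schwarz lemma and the bound on real solutions give (5.8).

Estimate (5.9) follows by dyadic summation from $|\{R_t<\kappa\}|\le C\kappa$. The latter needs proof only on the escaping side of a fold. If $R_t<\kappa$ and $s>C_1\kappa$ with $C_1$ large, then $|t-T|\le C\kappa s^{-3/2}\le T/2$. Hence $T\asymp t$ and $|t-T|\le C\kappa t^3$. By statement 2, such points form a set of measure at most $C\kappa$. ∎

### 5.3. Error estimates for schemes with a fixed basis

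Let $\mathcal P_q$ be the polynomials of degree at most $q$ in each variable, and let $I_q$ be interpolation at the tensor Gauss–Legendre nodes. For uniform $\rho$, the approximation $I_qu_n$ is the scheme of [5].

**Theorem 5.5 (Polynomial collocation).** *Under Hypotheses 3.1 and 3.3,*

$$
\|u-I_qu_n\|_{\rm w}\le C\big(\varepsilon_n^{1/2}+q^{-1/2}\big).
$$

*If the interior of $\Gamma$ contains a fold, then $\|u-\tilde u\|_{\rm w}\ge cq^{-1/2}$ for every $\tilde u$ such that $\tilde u(x,t,\cdot)\in\mathcal P_q$ for all $(x,t)$.*

*Proof.* We may use unweighted $L^2$ norms. We apply Lemma 5.4 with $n=\infty$.

*Step 1: upper bound.* Fix $(x,t)$ and set

$$
\varphi=u(x,t,\cdot),\qquad\varphi_n=u_n(x,t,\cdot),\qquad E=\min\big(1,(q^{-1}+\varepsilon_n)/R_t\big).
$$

Let $P\in\mathcal P_q$ be the Jackson mean of $\varphi$ in the variables $\arccos y_i$. Its kernel is a probability density with first absolute moment $O(1/q)$. Hence (5.8) gives

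$$
|P(\tilde y)-\varphi(y)|+|\varphi_n(\tilde y)-\varphi(y)|\le CE(y)\qquad\text{if }|\tilde y-y|\le C/q .
$$

The one-dimensional Gauss–Legendre weights are $O(1/q)$. By the Chebyshev–Markov–Stieltjes inequalities [22, Section 3.41], consecutive intervals with these lengths contain the corresponding nodes. Thus $\Gamma$ splits into boxes $B_k\ni y_k$ of diameter $O(1/q)$, whose volumes are the tensor weights. Exactness of the quadrature gives

$$
\|I_q\varphi_n-P\|_{L^2}^2=\sum_k|B_k|\,|\varphi_n(y_k)-P(y_k)|^2\le C\|E\|_{L^2}^2 .
$$

Also $\|\varphi-P\|_{L^2}\le C\|E\|_{L^2}$, and (5.9) concludes this step.

*Step 2: lower bound.* Take a fold patch in the interior of $\Gamma$, and let $\varphi=u(x_0,t,\cdot)$. Let $\hat\varphi_k$ be its orthonormal Legendre coefficients and $P^*$ its orthogonal projection on $\mathcal P_q$. Step 1 gives $\sum_{k_1\ge j}\hat\varphi_k^2\le C/j$. Therefore

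$$
\int_\Gamma(1-y_1^2)|\partial_{y_1}P^*|^2\,dy\le\sum_{k_1\le q}k_1(k_1+1)\hat\varphi_k^2\le\sum_{j=1}^q2j\sum_{k_1\ge j}\hat\varphi_k^2\le Cq. \tag{5.10}
$$

Given a small $\Delta>0$, choose $t$ so that $\Delta t^3$ equals a small fixed constant. Define $s_t(\hat y)$ by $T(s_t,\hat y)=t$. By Lemma 5.4(2), for $s_t-\Delta<s<s_t$ the times $T(s,\hat y)$ and $T(s+\Delta,\hat y)$ lie on opposite sides of $t$, within $r/2$ of it, and differ by at least $c$. Since $u(x_0,T,y)=u_0$, the same statement gives

$$
|\varphi(s+\Delta,\hat y)-\varphi(s,\hat y)|\ge c .
$$

This holds on a set of measure $\asymp\Delta$. Taking $L^2$ norms on it and using (5.10),

$$
c\Delta^{1/2}\le2\|\varphi-P^*\|_{L^2}+C\Delta q^{1/2}.
$$

Choosing $\Delta=\kappa/q$ with a small fixed $\kappa$ yields $\|\varphi-P^*\|_{L^2}\ge cq^{-1/2}$. ∎

The next result applies to sparse grids, multi-element methods, wavelets and stochastic Galerkin methods alike, provided the basis does not change with $x$ or $t$. The basis may be chosen with full knowledge of $u$.

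**Theorem 5.6 (Barrier at a fold).** *Assume Hypothesis 3.1.*

1. *Suppose the interior of $\Gamma$ contains a transversal fold. For all $d\ge1$, all $l_1,\dots,l_d\in L^2_\rho(\Gamma)$ and all coefficients $c_k(x,t)$,*

$$
\Big\|u-\sum_{k=1}^dc_k\,l_k\Big\|_{\rm w}\ge c\,d^{-3/2}.
$$

2. *If $m=1$ and Hypothesis 3.3 holds, then for $n\ge n_0$ there is a piecewise polynomial scheme (1.2) with at most $d$ nodes whose error in $\|\cdot\|_{\rm w}$ is at most $C(\varepsilon_n^{1/2}+d^{-3/2})$.*

*Proof. Step 1: lower bound.* We work on the escaping side of a fold patch. For a large constant $L$ and $1\le j\le2d$ set

$$
t_j=L(2d+j),\qquad E_j=\{y:|T(y)-t_j|\le r/4\},\qquad\varphi_j=u(x_0,t_j+r/4,\cdot)-u(x_0,t_j,\cdot).
$$

The sets $E_j$ are disjoint, and $|E_j|\asymp(Ld)^{-3}$ by Lemma 5.4(2). Let $M_{ij}$ be the average of $\varphi_j$ over $E_i$. By Lemma 5.4(2) and (5.1),

$$
|M_{ii}|\ge c_0,\qquad|M_{ij}|\le C(L|i-j|)^{-2}\quad(i\ne j),
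$$

with $c_0,C$ independent of $L$. Fix $L$ so that all off-diagonal row and column sums are at most $c_0/2$. Then all $2d$ singular values of $M$ are at least $c_0/2$.

Let $\epsilon$ be the error in the statement. There are $\psi_j\in\operatorname{span}\{l_k\}$ with $\|\varphi_j-\psi_j\|_{L^2}\le C\epsilon$. The matrix $\tilde M$ of their averages has rank at most $d$. The Eckart–Young theorem and the Cauchy–Schwarz inequality give, in the Frobenius norm,

$$
\frac{d\,c_0^2}{4}\le\|M-\tilde M\|_F^2\le\sum_{j=1}^{2d}\frac{\|\varphi_j-\psi_j\|_{L^2}^2}{\min_i|E_i|}\le Cd^4\epsilon^2 .
$$

*Step 2: upper bound.* By (5.8) and (5.9), $\|u-u_n\|_{\rm w}\le C\varepsilon_n^{1/2}$. It remains to approximate $u_n$ with squared error $O(q^{-3})$, using $O(q)$ nodes.

On the escaping side of a fold let $s_j=\bar sj^{-2}$. For $1\le j<q$ the interval $[s_{j+1},s_j]$ has length $\asymp j^{-3}$, and $T(s_{j+1})-T(s_j)\asymp1$. On this interval $R_t\ge cj^{-3}a_j$, where

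$$
a_j=\min\big(j,\ 1+|t-T(s_j)|\big),\qquad\sum_ja_j^{-2}\le C\quad\text{uniformly in }t .
$$

By Cauchy's estimate, $u_n(t,\cdot)$ differs from a constant by at most $C/a_j$ on the complex $cj^{-3}$-neighbourhood of the interval. By (I), interpolation of degree $\lceil C\log(q/j)\rceil$ has error at most $Ca_j^{-1}(j/q)^{3/2}$. These intervals use $O(q)$ nodes in total, and contribute a squared error of at most

$$
C\sum_jj^{-3}a_j^{-2}(j/q)^3\le Cq^{-3}.
$$

On $[0,s_q]$ use piecewise constants on $q$ equal cells, whose length is $\bar sq^{-3}$. By (5.8) and (5.9), the squared error is $O(q^{-3})$. On the other sides $R_t=c|s|$, so $O(\log q)$ dyadic elements of degree $O(\log q)$ suffice. Degree $O(\log q)$ also suffices on regular patches. ∎

### 5.4. Error estimate for the rescaled scheme

The approximation (4.1) is not of the form (1.2), because the time at which a sample is read depends on $y$. This is enough to remove the barrier, even in the strong norm.

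**Theorem 5.7 (Total error bound, uniform in time).** *Assume Hypotheses 3.1 and 3.3, and let the patches be sufficiently small. There are $c,C,n_0$ such that, for all $n\ge n_0$ and $q\ge1$,*

$$
\|u-u_{n,q}\|_{\rm s}\le C\big(\varepsilon_n^{1/3}+e^{-cq}\big).
$$

*In terms of the number $d\le Cq^{m+1}$ of forward solves, the second term is $O(\exp(-c'd^{1/(m+1)}))$ for some $c'>0$. If $\Gamma$ contains no fold, $\varepsilon_n^{1/3}$ can be replaced by $\varepsilon_n^{1/2}$.*

*Proof. Step 1: spatial error.* Use (5.8) for the exact data, with $\theta=\theta_n(y)$. Since $R_t\ge c|s|^{3/2}$ for all $t$,

$$
\|u-u_n\|_{\rm s}^2\le C\varepsilon_n^2+C\int_0^{1}\min\big(1,\varepsilon_ns^{-3/2}\big)^2ds\le C\varepsilon_n^{2/3}.
$$

Without folds $R_t\ge c|s|$, and the bound becomes $C\varepsilon_n$.

*Step 2: interpolation in rescaled time.* On regular patches, Lemma 5.1 and (I) give the error $Ce^{-cq}$, uniformly in $t$. On an element with index $j$ in a transition patch, define

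$$
U(\tau,y)=u\big(\tau T(y),\theta_n(y)\big),\qquad\tau\ge0 .
$$

Map the element affinely onto $[-1,1]^m$ in the coordinates $(s,\hat y)$. By Lemma 5.4(1), there is a complex neighbourhood of this cube, independent of $j$ and $n$, on which $\theta_n\in V_\pm$ and $|T|$ varies by a bounded factor. Since $\tau T\in\mathcal D_r(T)$, Theorem 5.2 shows that $U(\tau,\cdot)$ is holomorphic and bounded there, uniformly in $\tau\ge0$.

Let $U_q$ be the interpolant of $U$. On the element, (I) gives

$$
\sup_{\tau\ge0}\|U(\tau,y)-U_q(\tau,y)\|\le Ce^{-cq},\qquad|T(y)-T_q(y)|\le Ce^{-cq}\,T(y). \tag{5.11}
$$

*Step 3: return to physical time.* We may assume that $q$ is large, since $u_{n,q}$ is bounded for each fixed $q$. Then (5.11) gives $|\log(T/T_q)|\le Ce^{-cq}$. Cauchy's estimate in $\mathcal D_r(T)$ gives

$$
t\,\|u_n'(t,y)\|\le\frac{Ct}{1+\min(t,|t-T|)}\le CT\le C2^{j/2}.
$$

By (4.1) we have $u_{n,q}(t,y)=U_q(t/T_q,y)$, while $U(t/T_q,y)=u_n(tT/T_q,y)$. Hence, for all $t\in J$,

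$$
\|u_{n,q}(t,y)-u_n(t,y)\|\le Ce^{-cq}+C2^{j/2}\,|\log(T/T_q)|\le C2^{j/2}e^{-cq}.
$$

The element has measure $O(2^{-j})$. The omitted strips have measure $O(2^{-q})$, and $u_n$ is bounded on them. Summing over all elements,

$$
\|u_n-u_{n,q}\|_{\rm s}^2\le Cqe^{-2cq}+C2^{-q},
$$

which proves the theorem with a smaller $c$. ∎

**Remark 5.8 (Locating the transitions).** The graph $\sigma_n$ is needed only to accuracy $8^{-q}$, for large $q$. On the elements $|s|\ge2^{-q}\bar s$, so by Cauchy's estimate such a shift changes $U$ and $\log T$ by $O(4^{-q})$. The Lebesgue constants are $O(\log^mq)$, so (5.11) persists.

This accuracy is reached by interpolating $\sigma_n$ with degree $O(q)$, using $O(q)$ bisection steps at each node. A step is one forward solve, which shows in which direction the solution leaves the neighbourhood of $p$, if it does. Given the fixed patches, the additional cost is $O(q^m)$ solves.

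## 6. Genericity for symmetric kernels

We now show that Hypothesis 3.3 describes the typical one-parameter problem with a symmetric kernel, with no condition on the sign of the kernel. Let $\mathbb S$ be the real Banach space of triples $\bar\theta=(\bar w,\bar g,\bar v)$, where $\bar w\in C(D\times D)$ is symmetric and $\bar g,\bar v\in\mathbb X$. We regard $\bar\theta$ as a deterministic shift of the data that leaves $f$ unchanged.

**Theorem 6.1 (Generic transitions).** *Let $w\in C(D\times D)$, $f$, $g$, $v$ be real data depending analytically on $y$ in an open neighbourhood $\Gamma'$ of $\Gamma$. Suppose that $w$ is symmetric and $f'>0$ on $\mathbb R$. For all $\bar\theta$ in a residual subset of $\mathbb S$, the data $\theta(y)+\bar\theta$ have the following properties.*

1. *Almost every $y\in\Gamma$ is regular.*
2. *If $m=1$, Hypothesis 3.3 holds.*

*Proof.* Write $\langle\cdot,\cdot\rangle$ for the $L^2(D)$ pairing. The classical Lyapunov functional

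$$
\mathcal L(u)=\int_D\int_0^{u(x)}(\tau-g(x))f'(\tau)\,d\tau\,dx-\tfrac12\langle f(u),Wf(u)\rangle
$$

satisfies $\frac{d}{dt}\mathcal L=-\langle f'(u)u',u'\rangle$. Forward orbits are precompact because $W$ is compact. Hence they converge whenever equilibria are isolated. The spectrum of $A=-\mathrm{id}+Wf'(p)$ is real, since $A$ is symmetric for the weight $f'(p)$.

We use the Sard–Smale theorem [27]: a smooth Fredholm map between separable Banach manifolds has a residual set of regular values. We apply it to countably many projections onto $\mathbb S$, and take $\bar\theta$ to be a regular value of all of them.

*Step 1: equilibria.* The triples $(p,y,\bar\theta)$ with $N=0$ form a manifold, since one can solve for $\bar g$. Its projection onto $\mathbb S$ is Fredholm of index $m$. The subset where $\dim\ker A=k$ is a submanifold of codimension $k(k+1)/2$. Indeed, it is locally defined by the vanishing of a symmetric $k\times k$ Schur complement of $1/f'(p)-W$, and varying $\bar w$ changes this matrix arbitrarily. Thus, for almost every $y$, all equilibria are hyperbolic.

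If $m=1$, the cases $k\ge2$ do not occur. For $k=1$, let $\lambda$ be the critical eigenvalue. Regularity of $\bar\theta$ means that $(p,y)\mapsto(N,\lambda)$ has an invertible derivative, that is,

$$
\ell\,\partial_yN\ne0,\qquad\ell\,\partial_u^2N[\mathbf e,\mathbf e]\ne0 .
$$

Such an equilibrium is a saddle-node, and is isolated.

The pairs $(y,\bar\theta)$ admitting a saddle-node lie on countably many hypersurfaces $\mathcal F\subset\Gamma'\times\mathbb S$, with conormal $\ell\,\partial_{(y,\bar\theta)}N(p)$. If $p_1\ne p_2$, then $f(p_1)\ne f(p_2)$, so variations of $(\bar w,\bar g)$ change $N(p_1)$ and $N(p_2)$ independently. Two simultaneous saddle-nodes thus have codimension two, and do not occur when $m=1$.

*Step 2: stable manifolds.* The map $\bar v\mapsto u(t_0)$ is a diffeomorphism of $\mathbb X$. Hence the pairs $(y,\bar\theta)$ whose solution tends to a hyperbolic equilibrium with $k$ positive eigenvalues lie on countably many submanifolds of codimension $k$. With Step 1, this proves statement 1.

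From now on $m=1$. The cases $k\ge2$ do not occur, and the hypersurfaces $\mathcal H$ with $k=1$ are crossed transversally.

*Step 3: the remaining conditions.* The projection from $\mathcal F$ or $\mathcal H$ to $\mathbb S$ has index zero, so it is a local diffeomorphism at regular points. We may therefore also avoid any subset that is meagre in one of these hypersurfaces.

On $\mathcal F$, discard the points whose solution tends to an equilibrium with a positive eigenvalue, or tends exponentially to the saddle-node. For fixed $(y,\bar w,\bar g)$, this requires that $u(t_0)$ lie on a local centre-stable or strong stable manifold of positive codimension, for some integer $t_0$. The corresponding set of $\bar v$ is meagre. Since $\mathcal F$ is invariant under changes of $\bar v$, the discarded set is meagre in $\mathcal F$ by the Kuratowski–Ulam theorem.

At a remaining non-regular point, the limit $p$ meets all requirements of Definition 3.2, except possibly the one on outgoing orbits. All other equilibria are hyperbolic. Since $\mathcal L$ decreases, an outgoing orbit tends to one of them, say $p'$.

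The set where $p'$ is unstable is a countable union of locally closed sets, each defined by $\gamma(t_1)\in W^s_{\rm loc}(p')$ for an integer $t_1$. Suppose that one of these has an interior point in $\mathcal H$ or $\mathcal F$, and fix $y$ at that point. The condition does not involve $v$, and $\mathcal H$ is locally a graph in a direction of $\bar v$. So the connection persists for all nearby $(w,g)$ in the case of $\mathcal H$, and for all nearby $(w,g)$ with $\mu=0$ in the case of $\mathcal F$. Lemma A.1 excludes both. These sets are thus nowhere dense, and we discard them. ∎

For any $m$, statement 1 and Hypothesis 3.1 already imply $\|u-I_qu_n\|_{\rm w}\to0$ as $n,q\to\infty$, without a rate. Indeed, Lemma 5.1 gives (5.8) with a radius that is independent of $t$ and positive almost everywhere. Dominated convergence then replaces (5.9) in the proof of Theorem 5.5.

## 7. Conclusions

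Under Hypotheses 3.1 and 3.3, stochastic collocation for nonlinear neural fields converges uniformly for all times. A fold restricts every fixed basis to an algebraic rate. Grading the nodes and recording one switching time per sample restores stretched-exponential convergence.

The analysis has limitations. It does not cover oscillations, travelling waves or time-dependent forcing. For $m\ge2$, transitions of codimension two can occur robustly, and Hypothesis 3.3 excludes them. The constants depend on $m$ and on the data. We count forward solves rather than time steps, and we assume that a coarse cover by patches is available. We have not shown that the exponents in Theorem 5.7 are optimal, and we have not tested the scheme numerically.

## Appendix A. Breaking connecting orbits

**Lemma A.1.** *Fix a real $f\in H$ with $f'>0$, a continuous symmetric kernel $w$, and $g\in\mathbb X$. Let $p$ be a hyperbolic equilibrium with one positive eigenvalue, or a saddle-node with none. Suppose that an outgoing orbit $\gamma$ of $p$ satisfies $\gamma(0)\in W^s_{\rm loc}(p')$, where $p'$ is hyperbolic and unstable. This condition cannot persist for all nearby $(w,g)$ with $w$ symmetric, subject to $\mu=0$ in the saddle-node case.*

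*Proof.* Suppose that it persists. In the saddle-node case replace $g$ by $g+\varsigma(w,g)\mathbf e$, where the holomorphic scalar $\varsigma$ is chosen so that $\mu=0$. Then $\gamma(t)$ is holomorphic in $(w,g)$ on a complex ball, and bounded uniformly in $t\in\mathbb R$. For negative times this follows from the construction at the start of Step 5 in Theorem 5.2, which does not use the limit of $\gamma$. For positive times it holds because, by the identity theorem, $\gamma(0)$ stays on the complex stable manifold.

*Step 1: a Melnikov identity.* Choose a nonzero functional $\psi(0)$, holomorphic in the data and real for real data, that annihilates the tangent space of $W^s_{\rm loc}(p')$ at $\gamma(0)$. Extend it by the adjoint equation

$$
\psi'=\psi-f'(\gamma)W\psi. \tag{A.1}
$$

The exponential dichotomy on $[0,\infty)$ shows that $\psi$ decays as $t\to\infty$. On $(-\infty,0]$, the variational equation splits into the span of $\gamma'$ and an exponentially contracting complement. Since $\psi$ annihilates $\gamma'$, it also decays as $t\to-\infty$. The formula $\psi(t)=\int_t^\infty e^{t-\tau}f'(\gamma)W\psi\,d\tau$ shows that $\psi(t)$ is a continuous function. Thus $\|\psi(t)\|_{\mathbb X}\le Ce^{-c|t|}$, uniformly for nearby real data.

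Vary $g$ in a direction $\dot g$, with $\ell\dot g=0$ in the saddle-node case. The variation $\dot\gamma$ is bounded, and $\frac d{dt}\langle\psi,\dot\gamma\rangle=\langle\psi,\dot g\rangle$. Hence $\Lambda=\int_{\mathbb R}\psi\,dt$ is zero or, at a saddle-node, a multiple of $\ell$. In either case $\Lambda=f'(p)W\Lambda$.

Now write

$$
\gamma=p+W\varrho,\qquad\varrho(t)=\int_{-\infty}^te^{\tau-t}\big[f(\gamma(\tau))-f(p)\big]d\tau .
$$

Integrating (A.1) over $\mathbb R$ gives, for all $x\in D$ and all nearby real data,

$$
\int_{\mathbb R}\Big[f'\big(p(x)+\langle w(x,\cdot),\varrho\rangle\big)-f'(p(x))\Big]\,\langle w(x,\cdot),\psi\rangle\,dt=0. \tag{A.2}
$$

*Step 2: perturbations with small support.* Fix $\bar x\in D$. Take continuous functions $0\le\chi_j\le1$ with disjoint supports shrinking to $\bar x$, and points $x_j$ with $\chi_j(x_j)=1$. For small $k\in\mathbb X$ and $a_0\in\mathbb R$ set

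$$
w_j=w+\chi_j\otimes k+k\otimes\chi_j,\qquad g_j=g+a_0\chi_j .
$$

These pairs converge to $(w,g)$ boundedly and pointwise, hence weakly.

The pairs $(w,g)$ form the space of continuous functions on a compact set, which has the Dunford–Pettis property. On a space with this property, every continuous scalar polynomial is weakly sequentially continuous [20]. By Taylor expansion, the same holds for bounded holomorphic functions, on a smaller ball. Consequently $\psi_j(t)$, $\varrho_j(t)$ and $f(p_j)$ converge weakly to their unperturbed values, and $\varsigma_j\to0$.

These functions are uniformly bounded, and $w_j(x_j,\cdot)\to\kappa:=w(\bar x,\cdot)+k$ in $L^1(D)$. The equilibrium equation gives $p_j(x_j)\to a:=g(\bar x)+a_0+\langle\kappa,f(p)\rangle$. Evaluating (A.2) at $x_j$ and using dominated convergence, we obtain

$$
\int_{\mathbb R}\big[f'(a+\langle\kappa,\varrho\rangle)-f'(a)\big]\langle\kappa,\psi\rangle\,dt=0 .
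$$

This holds on an open set of real $(\kappa,a)$, and so by analyticity for all of them. No derivative of $f$ vanishes identically. Expanding about $\kappa=0$ therefore gives $\int\langle\kappa,\varrho\rangle^j\langle\kappa,\psi\rangle\,dt=0$ for all $j\ge1$. Summing the exponential series,

$$
\int_{\mathbb R}\big(e^{i\langle\kappa,\varrho\rangle}-1\big)\langle\kappa,\psi\rangle\,dt=0\qquad\text{for all real }\kappa\in\mathbb X. \tag{A.3}
$$

*Step 3: localisation in time.* Let $L=(\langle\kappa_1,\cdot\rangle,\dots,\langle\kappa_M,\cdot\rangle)$. By (A.3) and Fourier inversion,

$$
\int_{\mathbb R}\nabla\Phi(L\varrho(t))\cdot L\psi(t)\,dt=0\qquad\text{for all }\Phi\in C_c^\infty(\mathbb R^M\setminus\{0\}). \tag{A.4}
$$

Since $\mathcal L$ decreases strictly along $\gamma=p+W\varrho$, the curve $\varrho$ is injective on $[-\infty,\infty]$, with $\varrho(-\infty)=0$ and $\varrho'\ne0$. By compactness we can choose $L$ so that $L\varrho'(0)\ne0$ and the value $L\varrho(0)$ is taken nowhere else on $[-\infty,\infty]$. Near that value, $L\varrho$ is an embedded arc, traversed once during an interval $I\ni0$.

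Test functions vanishing on the arc show, by (A.4), that $L\psi=\vartheta(t)L\varrho'$ on $I$ for a scalar function $\vartheta$. General test functions then show that $\vartheta$ is constant. Appending any further functional to $L$ changes neither $I$ nor $\vartheta$. Hence $\psi=\vartheta\varrho'$ on $I$.

Finally, $\varrho''=-\varrho'+f'(\gamma)W\varrho'$. Comparison with (A.1) gives $\psi'=-\psi'$ on $I$. Since $\psi$ is analytic in $t$, it is constant, and since it decays, it vanishes. This contradicts $\psi(0)\ne0$. ∎
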